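# A Trichotomy for Minimum Support Augmentation in Hierarchical Log-Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many cells must be added to the support of a contingency table, with no structural zeros, before a hierarchical log-linear model has a strictly positive maximum likelihood estimate. Ferudun solved this problem on clique paths and proved it NP-complete on one chordal graph. We classify every hierarchical model, with the alphabets as part of the input. For β-acyclic models, the optimum is the largest number of pairwise incompatible missing configurations and is computable in polynomial time. For each other fixed decomposable model, the problem is fixed-parameter tractable in the number of added cells and approximable within a constant, but has no approximation scheme unless P = NP. For each fixed nondecomposable model, it encodes the minimum-weight satisfying assignment problem for monotone circuits exactly, even when all observed margins are positive. It is then W[P]-complete and NP-hard to approximate within $2^{(\log\sigma)^{1-\varepsilon}}$, where $\sigma$ is the input length. For graphical models, the three classes are the strongly chordal graphs, the remaining chordal graphs, and the nonchordal graphs.

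## 1 The repair problem and main result

Consider a finite nonempty variable set $V$ and finite nonempty alphabets $\mathcal I_v$. A *configuration* on $D\subseteq V$ is an element of $\mathcal I_D=\prod_{v\in D}\mathcal I_v$, and a *cell* is an element of $\mathcal I=\mathcal I_V$. Restriction to $D$ is written $x\mapsto x_D$.

A *generating class* $\mathcal C$ is a family of $q$ subsets of $V$, called generators, that cover $V$ and are pairwise incomparable under inclusion. Let $\mathcal F$ be the space of functions $\sum_{C\in\mathcal C}f_C(x_C)$ on $\mathcal I$. The hierarchical model of $\mathcal C$ consists of the positive distributions whose logarithm lies in $\mathcal F$. It is *decomposable* if $\mathcal C$ is the family of maximal cliques of a chordal graph.

Existence of the maximum likelihood estimate (MLE) depends only on the support of the observed table. For a nonempty support $S\subseteq\mathcal I$, call $T\subseteq\mathcal I\setminus S$ a *repair* if tables with support $S\cup T$ have an MLE. Any cell may be added. Put

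$$\tau(S)=\min\{|T|:T\text{ is a repair}\}.\tag{1}$$

A pair $(C,u)$ with $C\in\mathcal C$ and $u\in\mathcal I_C$ is *missing* if no cell of $S$ extends $u$. Let $b_C$ be the indicator table of the missing configurations on $C$, and let $B$ be their total number over all generators. In a decomposable model, the MLE exists exactly when nothing is missing [1, Proposition 2]. Hence (1) agrees with the repair number of [1] on chordal graphs.

Two configurations are *incompatible* if they differ on a common variable. Let $\omega(S)$ be the largest size of a set of pairwise incompatible missing configurations.

A *β-cycle* of length $\ell\ge3$ consists of a set $W=\{w_1,\dots,w_\ell\}$ of distinct variables and generators $C_1,\dots,C_\ell$ with

$$C_i\cap W=\{w_i,w_{i+1}\}\qquad(\text{indices modulo }\ell).\tag{2}$$

A generating class with no β-cycle is *β-acyclic*. Such a class is decomposable, as Lemma 3 confirms.

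For a Boolean circuit $\Phi$ with AND and OR gates and no constants, let $\mu(\Phi)$ be the least number of true inputs in a satisfying assignment.

An instance of (1) lists the alphabets, the support and the sets $\mathcal I_C$ explicitly. Its length is denoted by $\sigma$.

**Theorem 1.** *Every generating class $\mathcal C$ falls under exactly one of the following cases.*

1. *Suppose $\mathcal C$ is β-acyclic. For all alphabets and supports,*
$$\tau(S)=\omega(S).\tag{3}$$
*A minimum repair and a largest incompatible set can be found in polynomial time, even when $\mathcal C$ is part of the input.*

2. *Suppose $\mathcal C$ is fixed and decomposable, and has a β-cycle. Then $\omega(S)\le\tau(S)\le q\,\omega(S)$, and (3) fails for some alphabets and support. Deciding $\tau(S)\le k$ is NP-complete and can be done in time $3^{qk}\sigma^{O(1)}$. A repair within a factor $q$ of the optimum can be found in polynomial time, but approximation within $1+\varepsilon$ is NP-hard for some $\varepsilon=\varepsilon(\mathcal C)>0$.*

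3. *Suppose $\mathcal C$ is fixed and not decomposable. From any monotone circuit $\Phi$ one can construct, in polynomial time, alphabets and a support $S$ with*
$$\omega(S)=0,\qquad\tau(S)=\mu(\Phi).\tag{4}$$
*Deciding $\tau(S)\le k$ is NP-complete, and W[P]-complete with parameter $k$. For every $\varepsilon\in(0,1)$, approximating $\tau$ within $2^{(\log\sigma)^{1-\varepsilon}}$ is NP-hard. Unless FPT = W[P], no fixed-parameter algorithm distinguishes $\tau(S)\le k$ from $\tau(S)>\rho(k)$, for any computable $\rho(k)\ge k$.*

*In the reductions for cases 2 and 3, alphabets may grow on one β-cycle, and all other variables are binary.*

Farber [3] proved that the maximal cliques of a graph have no β-cycle exactly when the graph is strongly chordal. This gives the classification of graphical models stated in the abstract. Examples of the three cases are

$$\{ABC,AX,BY,CZ\},\qquad\{ABC,ABX,ACY,BCZ\},\qquad\{AB,BC,AC\}.$$

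The first has no clique path. The second is the hard model of [1], and the third is the model of no three-factor interaction.

Section 2 contains two preliminary facts. Section 3 proves case 1, and Sections 4 and 5 prove case 2. Sections 6 and 7 prove case 3.

### Relation to earlier work

The closest result is Ferudun's Theorem 1 in [1]. It obtains (3) for clique paths from Dilworth's theorem. It also proves NP-completeness for the second model above, using Colbourn's theorem on partial Latin squares [8]. That paper leaves open which branching structures are tractable and what happens for nonchordal models. Theorem 1 contains its width formula and its hardness statement, and it determines the exact range of the formula. The criterion for MLE existence is classical, and we use the form given in [2].

Atserias and Kolaitis [4] proved a dichotomy for realizing prescribed integer marginals. That problem is polynomial on decomposable schemas and NP-complete on all others. Our constraints are lower bounds, and the tractable class is strictly smaller. We borrow their strategy of locating a chordless cycle or a simplex boundary inside a cyclic schema. Covering arrays on acyclic hypergraphs [5] concern the situation in which every configuration is missing.

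Our algorithm follows a β-elimination order and updates a chain of tables at each step. This is the pattern of the model-counting algorithm of Brault-Baron, Capelli and Mengel [6], with a different update rule. The covering theorem for totally balanced matrices [7] does not apply directly. The matrix of configurations against cells fails to be totally balanced already for two independent ternary variables.

De Loera and Onn [10] showed that three-way tables with prescribed margins represent arbitrary linear and integer programs. In (1), a reduction must also withstand the addition of arbitrary cells. Ours uses oriented triangle inequalities, as in [11], and the rigidity of the metric of $K_{2,3}$, familiar from the study of the metric cone [12]. Replicating a construction and feeding its outputs back to its inputs is a device known from target set selection [13]. The hardness results for monotone circuits are quoted from [14–17].

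## 2 Positive likelihood and a cycle lemma

For $S\subseteq\mathcal I$, define the cone

$$K(S)=\{f\in\mathcal F:\ f\ge0\text{ on }\mathcal I,\ f=0\text{ on }S\}.$$

**Proposition 2 (Classical facial criterion).** *A table with nonempty support $S$ has an MLE if and only if $K(S)=\{0\}$.*

*Proof.* By [2, Corollary 2], the MLE exists exactly when the observed margins lie in the relative interior of the cone generated by the margins of single cells. This fails exactly when some linear functional is nonnegative on that cone, is not identically zero on it, and vanishes at the observed margins. Evaluating linear functionals on single cells gives precisely the members of $\mathcal F$. A nonnegative member has zero sum against the table exactly when it vanishes on $S$. ∎

For fixed $\mathcal C$, the set $\mathcal I$ has polynomial size, so linear programming tests a proposed repair in polynomial time. A repair with at most $k$ cells is described by $O(k\log\sigma)$ bits, and we may assume $k\le|\mathcal I|$. The decision problem therefore lies in NP and in W[P].

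Call a subset of a generator a *face*.

**Lemma 3.** *If $\mathcal C$ is not decomposable, there are disjoint sets $Y$ and $W=\{w_1,\dots,w_\ell\}$, with $\ell\ge3$, such that:*

*(a) for $F\subseteq W$, the set $Y\cup F$ is a face if and only if $F\subseteq\{w_i,w_{i+1}\}$ for some $i$ modulo $\ell$;*

*(b) for every $r\notin Y\cup W$, some set $Y\cup\{r,w_i,w_{i+1}\}$ is not a face.*

*In particular, $\mathcal C$ has a β-cycle on $W$.*

*Proof.* Let $G$ be the graph whose edges are the two-element faces. If $G$ has a chordless cycle of length at least four, that cycle and $Y=\emptyset$ satisfy (a).

Otherwise $G$ is chordal. Since $\mathcal C$ is not decomposable, some clique of $G$ is not a face. Choose a minimal such clique $Q$. Then $|Q|\ge3$, and (a) holds with any three-element $W\subseteq Q$ and $Y=Q\setminus W$.

If some $r$ violates (b), add it to $Y$. Property (a) persists because subsets of faces are faces. Repeating this step gives (b).

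Finally, choose a generator $C_i\supseteq Y\cup\{w_i,w_{i+1}\}$ for each $i$. By (a), these generators satisfy (2). ∎

## 3 The β-acyclic formula

An *elimination order* is an ordering $v_1,\dots,v_n$ of $V$ such that, for every $i$, the sets $C\cap\{v_i,\dots,v_n\}$ that contain $v_i$ form a chain under inclusion. A hypergraph has such an order exactly when its incidence graph has no chordless cycle of length at least six, and an order can then be found in polynomial time [6, Section 2.4]. These chordless cycles are precisely the β-cycles.

The induction requires demands larger than one. A *demand system* is a list of sets $D_1,\dots,D_q\subseteq V$ with tables $b_j:\mathcal I_{D_j}\to\mathbb Z_{\ge0}$. Repeated and empty sets are permitted.

- A *cover* is a multiset of cells in which every $u\in\mathcal I_{D_j}$ has at least $b_j(u)$ extensions.
- A *packing* is a set of pairs $(j,u)$ with pairwise incompatible configurations. Its *weight* is $\sum b_j(u)$.

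A cell extends at most one member of a packing. Thus the weight of any packing is at most the size of any cover.

Write $\pi_D$ for the operation of summing a table down to $D$. Suppose the sets containing a variable $v$ form a chain, numbered $D_1\supseteq\dots\supseteq D_r$. Define, entrywise,

$$c_1=b_1,\qquad c_j=\max\{b_j,\ \pi_{D_j}c_{j-1}\}\quad(2\le j\le r).\tag{5}$$

The *reduced system* on $V\setminus\{v\}$ has

$$D_j'=D_j\setminus\{v\},\qquad b_j'=\pi_{D_j'}c_j\qquad(j\le r),\tag{6}$$

and keeps the other sets and tables unchanged.

**Lemma 4 (Elimination).** *Deleting the coordinate $v$ from a cover gives a cover of the reduced system, and every cover of the reduced system arises in this way. Every packing of the reduced system lifts to a packing of the original system with the same weight.*

*Proof.* Take a cover of the original system. By (5) and induction on $j$, its $D_j$-marginal is at least $c_j$. Summing over $v$ proves the first assertion.

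Now take a cover of the reduced system and regard it as a list of rows. We label its rows with values of $v$ in $r$ stages, never changing a label. After stage $j$, the labelled rows will have $D_j$-marginal exactly $c_j$.

Before stage $j$, the labelled rows have $D_j$-marginal $a_j$, where $a_1=0$ and $a_j=\pi_{D_j}c_{j-1}$ for $j>1$. By (5), $a_j\le c_j$. Fix $s\in\mathcal I_{D_j'}$. At least $b_j'(s)=\sum_t c_j(s,t)$ rows extend $s$, where $t$ runs over $\mathcal I_v$. Exactly $\sum_t a_j(s,t)$ of these rows are already labelled. We can therefore give the label $t$ to $c_j(s,t)-a_j(s,t)$ further rows extending $s$, for every $t$. Different configurations $s$ use disjoint sets of rows, so this completes the stage.

After stage $r$, label the remaining rows arbitrarily. For $j\le r$, the final $D_j$-marginal is at least $c_j\ge b_j$. The other demands do not involve $v$, so the result is a cover.

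For the last assertion, define $Q_j(u)$ for $j\le r$ and $u\in\mathcal I_{D_j}$ as follows. If $c_j(u)=b_j(u)$, put $Q_j(u)=\{(j,u)\}$. Otherwise $j>1$, and we put

$$Q_j(u)=\bigcup\{Q_{j-1}(u'):u'\in\mathcal I_{D_{j-1}},\ u'_{D_j}=u\}.$$

By induction, $Q_j(u)$ is a packing of weight $c_j(u)$ whose members all extend $u$. Indeed, members that come from different $u'$ disagree on $D_{j-1}$, and the weights add up to $(\pi_{D_j}c_{j-1})(u)$.

In a packing of the reduced system, replace every member $(j,s)$ with $j\le r$ by $\bigcup_tQ_j(s,t)$. This union is a packing of weight $b_j'(s)$. Its members extend $s$, so all incompatibilities of $(j,s)$ are inherited. ∎

*Proof of Theorem 1(1).* Start with the generators and the tables $b_C$, and apply (5)–(6) along an elimination order. At the end all sets are empty and each table is a single number. Let $N$ be the largest of these numbers. The final system has a cover of size $N$ and a one-element packing of weight $N$. Lemma 4 lifts both to the original system.

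Discard the members of weight zero from the lifted packing. This leaves $N$ pairwise incompatible missing configurations. Discard repetitions and cells of $S$ from the lifted cover. This leaves a repair, because the model is decomposable. Hence

$$N\le\omega(S)\le\tau(S)\le N.$$

The original system has a cover of size $B$. By Lemma 4, all intermediate table entries are therefore at most $B$. Tables never grow, there are $|V|$ eliminations, and at most $B$ rows are labelled in each. Both constructions take polynomial time. ∎

**Corollary 5.** *Suppose $\mathcal C$ is β-acyclic and every variable has at least two levels. Given the tables $b_C$ and an elimination order, $\tau(S)$ is obtained with $O(\sum_C|\mathcal I_C|)$ additions and comparisons of table entries.*

*Proof.* Formulas (5)–(6) use a bounded number of operations per entry of each table that contains the eliminated variable. Each such table then shrinks by a factor of at least two. ∎

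A clique path has an elimination order: sort the variables by the index of the last clique containing them. The antichains of the partial order in [1] are exactly our incompatible sets. Thus (3) specializes to the width formula of that paper.

## 4 Hardness on a fixed β-cycle

Fix a decomposable class $\mathcal C$ with a β-cycle (2). A *layered cycle graph* $\Gamma$ has disjoint nonempty vertex classes $U_1,\dots,U_\ell$ and edge sets $E_i\subseteq U_i\times U_{i+1}$, with indices modulo $\ell$. A *transversal* $(x_1,\dots,x_\ell)\in\prod_i U_i$ covers those pairs $(x_i,x_{i+1})$ that are edges. Let $\theta(\Gamma)$ be the least number of transversals covering all edges.

**Lemma 6.** *From $\Gamma$ one can construct in polynomial time a support $S$ with $\tau(S)=\theta(\Gamma)$ and with binary variables outside $W$. Its missing configurations correspond to the edges of $\Gamma$. Two of them are incompatible exactly when their edges have different endpoints in a common class.*

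*Proof.* Give $w_i$ the alphabet $U_i\cup\{0\}$, where $0$ is a new symbol. Give every other variable the alphabet $\{0,1\}$. For $\gamma\in E_i$, let $u_\gamma\in\mathcal I_{C_i}$ take the endpoints of $\gamma$ on $w_i,w_{i+1}$ and the value $1$ elsewhere. Let $S$ consist of the cells that extend no $u_\gamma$. It contains the zero cell, and each $(C_i,u_\gamma)$ is missing.

Conversely, let $(C,u)$ be missing, and extend $u$ by zeros. The resulting cell extends $u_\gamma$ for some $i$ and some $\gamma\in E_i$. Since $u_\gamma$ has no zero entry, $C_i\subseteq C$. Generators are incomparable, so $C=C_i$ and $u=u_\gamma$.

In a repair, we lose no coverage by setting all variables outside $W$ to $1$ and replacing zeros on $W$ by arbitrary vertices. This gives $\tau(S)=\theta(\Gamma)$. The description of incompatibility follows from (2). ∎

We reduce from bounded three-dimensional matching. An instance has disjoint $n$-element sets $X_1,X_2,X_3$ and triples $\mathcal T\subseteq X_1\times X_2\times X_3$. Each element $e$ lies in $d_e\le3$ triples. Petrank [9] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have size at most $(1-\varepsilon_0)n$. We may assume $d_e\ge1$, since otherwise there is visibly no perfect matching.

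**Lemma 7.** *Such an instance yields, in polynomial time, a tripartite graph with the same number $N\le36n$ of edges between each two classes, such that:*

*(a) a perfect matching gives a partition of the edges into $N$ triangles;*

*(b) a family of $N-\delta$ edge-disjoint triangles gives a matching of size at least $n-12\delta$.*

*Proof.* The classes are

$$U_1=\{a_1,a_2,a_3,a_1',a_2'\},\qquad U_2=\mathcal T\times\{1,2,3\},\qquad U_3=\mathcal T\cup\{(e,j):1\le j\le d_e\}.$$

Subscripts of the unprimed $a_i$ are read modulo three. The edges are as follows.

- Join each $t\in\mathcal T$ to $a_1,a_2,a_3$ and to $(t,1),(t,2),(t,3)$. Join $(t,i)$ to $a_i$ and $a_{i+1}$.
- For $e\in X_i$, join every $(t,i)$ with $e\in t$ to every $(e,j)$. Join all these $2d_e$ vertices to $a_s'$ for $1\le s<d_e$.
- For $e\in X_i$, join $(e,1)$ to $a_{i+1}$, and join $(e,j)$ to $a_i$ for $j\ge2$.

Between any two classes there are $N=\sum_ed_e(d_e+1)\le36n$ edges.

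The neighbours of a vertex $t\in\mathcal T$ induce the hexagon $a_1,(t,1),a_2,(t,2),a_3,(t,3)$. Hence there are exactly two families of three edge-disjoint triangles through $t$. The *selecting* family consists of the triangles $\{a_i,(t,i),t\}$, and the *rejecting* family consists of the triangles $\{a_{i+1},(t,i),t\}$.

(a) Use the selecting family for the triples of the perfect matching, and the rejecting family for all others. For $e\in X_i$, list the triples containing $e$ as $t^1,\dots,t^{d_e}$, with the matched triple first. Add the triangles

$$\{a_{i+1},(t^1,i),(e,1)\},\qquad\{a_i,(t^j,i),(e,j)\}\quad(2\le j\le d_e),$$

$$\{a_s',(t^j,i),(e,j+s)\}\quad(1\le j\le d_e,\ 1\le s<d_e),$$

with $j+s$ read modulo $d_e$. Every edge is used exactly once.

(b) Call a vertex of $U_3$ *saturated* if the given triangles use all its edges to $U_1$. At most $\delta$ vertices are unsaturated. A saturated $t\in\mathcal T$ carries one of the two families above, and we call it *selected* if it carries the selecting family. Call an element $e$ *good* if all vertices $(e,j)$ and all triples containing $e$ are saturated. At most $3\delta$ elements are not good.

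Let $e\in X_i$ be good. The triangle on the edge from $(e,1)$ to $a_{i+1}$ uses the edge from $a_{i+1}$ to $(t,i)$ for some $t\ni e$. This $t$ cannot carry the rejecting family, so it is selected. The triangles on the edges from $(e,j)$ to $a_i$, for $j\ge2$, use $d_e-1$ distinct edges from $a_i$ to vertices $(t',i)$ with $t'\ni e$. These triples $t'$ are not selected. Thus every good element lies in exactly one selected triple.

Counting through $X_1$ gives at least $n-3\delta$ selected triples. At most $9\delta$ of them contain an element that is not good. The others form a matching. ∎

*Proof of Theorem 1(2).* Take the graph of Lemma 7. If $\ell>3$, subdivide each edge from $U_3$ to $U_1$ by its own new vertices, one in each of $U_4,\dots,U_\ell$. The resulting layered cycle graph $\Gamma$ has $|E_i|=N$ for all $i$. Transversals covering $\ell$ edges correspond to triangles of the original graph, and the correspondence preserves edge-disjointness.

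Always $\theta(\Gamma)\ge N$, and a perfect matching gives equality by Lemma 7(a).

Suppose $N+s$ transversals cover $\Gamma$. Assign every edge to one transversal that covers it. For each $i$, exactly $s$ transversals receive no edge of $E_i$. At least $N+s-\ell s$ therefore receive $\ell$ edges, and these give edge-disjoint triangles. By Lemma 7(b), there is a matching of size at least $n-12(\ell-1)s$.

If all matchings have size at most $(1-\varepsilon_0)n$, it follows that

$$\theta(\Gamma)\ge\Bigl(1+\frac{\varepsilon_0}{432(\ell-1)}\Bigr)N.$$

Lemma 6 and Petrank's theorem now prove both hardness assertions. Membership in NP was noted in Section 2.

For the upper bounds, the missing configurations on one generator are pairwise incompatible, and one cell per missing configuration suffices for a repair. As in [1, (2)], this gives

$$B/q\le\omega(S)\le\tau(S)\le B,$$

and hence the factor $q$.

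To decide $\tau(S)\le k$, reject if $B>qk$. A set of configurations extends to one cell exactly when its members are pairwise compatible. So $\tau(S)$ is the least number of parts in a partition of the missing configurations into pairwise compatible sets. Recursion over subsets finds this number by examining at most $3^B\le3^{qk}$ pairs of nested subsets.

The failure of (3) is shown in the next section. ∎

## 5 Two examples with a strict gap

By Lemma 6, it suffices to give a layered cycle graph for each $\ell$.

For $\ell=3$, take the classes $\{a,a'\}$, $\{b,b'\}$ and $\{c,c',c''\}$, and the seven edges

$$ab,\quad bc',\quad a'b,\quad a'c'',\quad a'b',\quad b'c,\quad ac.$$

Two of these are compatible exactly when they are cyclically consecutive in the list. The compatibility graph is a seven-cycle, so $\omega=3$ and $\tau=4$.

For $\ell\ge4$, let every class be a copy of $\{1,2\}$. Put $E_i=\{(1,1),(2,2)\}$ for $i<\ell$, and $E_\ell=\{(1,2),(2,1)\}$. If two transversals covered all edges, each would cover an edge of every $E_i$. No transversal does this, so $\tau\ge3$.

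Since $\ell\ge4$, a pairwise incompatible set of edges lies in $E_i\cup E_{i+1}$ for some $i$. Its members have distinct endpoints in $U_{i+1}$, so $\omega=2$.

## 6 A distance cone in every nondecomposable model

Fix a nondecomposable class $\mathcal C$, and take $Y$ and $W$ from Lemma 3. Give all variables of $W$ a common finite alphabet $P$, and make all other variables binary. Write $x_Y=\mathbf 1$ when all coordinates in $Y$ equal one. This condition holds automatically if $Y=\emptyset$.

For a function $d:P\times P\to\mathbb R$ with zero diagonal, put

$$\partial d(x_1,\dots,x_\ell)=\sum_{i=1}^{\ell-1}d(x_i,x_{i+1})-d(x_1,x_\ell).$$

Let $\langle a,b,c\rangle$ denote the tuple $(a,b,c,\dots,c)\in P^\ell$. Then

$$\partial d\langle a,b,c\rangle=d(a,b)+d(b,c)-d(a,c).\tag{7}$$

Thus $\partial d\ge0$ if and only if $d$ satisfies all oriented triangle inequalities. We do not require $d$ to be symmetric or nonnegative.

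Let $R_0\subseteq P^\ell$ consist of all tuples $(a,\dots,a,b,\dots,b)$. Every $\partial d$ vanishes on $R_0$. For $R_0\subseteq R\subseteq P^\ell$, define

$$S(R)=\{x\in\mathcal I:\ x_Y\ne\mathbf 1\ \text{ or }\ x_W\in R\}.$$

**Lemma 8.** *The support $S(R)$ has no missing configurations. The cone $K(S(R))$ consists exactly of the functions*

$$f_d(x)=\begin{cases}\partial d(x_W)&x_Y=\mathbf 1,\\0&x_Y\ne\mathbf 1,\end{cases}$$

*where $d$ has zero diagonal, $\partial d\ge0$ on $P^\ell$, and $\partial d=0$ on $R$.*

*Proof.* Let $u\in\mathcal I_C$. If $Y\not\subseteq C$, extend $u$ with a zero in $Y\setminus C$. If $Y\subseteq C$, then $C\cap W$ lies in a cycle edge by Lemma 3(a), and any values on such an edge extend to a member of $R_0$. In both cases $u$ extends to a cell of $S(R)$.

Each $f_d$ lies in $\mathcal F$, since the sets $Y\cup\{w_i,w_{i+1}\}$ are faces. Under the stated conditions it lies in $K(S(R))$.

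Conversely, let $f=\sum_Cf_C\in K(S(R))$. Write $z$ for the coordinates outside $Y\cup W$. Since $f$ vanishes unless $x_Y=\mathbf 1$,

$$g(x_W,z):=f(x_W,\mathbf 1,z)=\sum_{y\in\{0,1\}^Y}(-1)^{|Y|-|y|}f(x_W,y,z),$$

where $|y|$ counts ones. The alternating sum annihilates $f_C$ whenever $Y\not\subseteq C$. Hence

$$g=\sum_{C\supseteq Y}g_C,\tag{8}$$

with $g_C$ depending only on the variables in $C\setminus Y$.

Fix $z$. By (8) and Lemma 3(a), we can write

$$g(x_1,\dots,x_\ell,z)=\sum_{i=1}^{\ell-1}h_i(x_i,x_{i+1})-h(x_1,x_\ell).$$

For $i=1,\dots,\ell-1$ in turn, subtract $h_i(x_{i+1},x_{i+1})$ from the $i$th term and absorb it into the next term. We may thus assume that every $h_i$ has zero diagonal. Evaluate $g$ on the tuple of $R_0$ with $i$ copies of $a$ followed by copies of $b$. This gives $h_i(a,b)=h(a,b)$. Therefore $g(\cdot,z)=\partial d_z$, with $d_z=h$.

It remains to show that $g$ does not depend on $z$. Let $z$ and $z'$ differ only at a variable $r$, and put $e=d_z-d_{z'}$. By (8), only generators containing $Y\cup\{r\}$ contribute to $\partial e=g(\cdot,z)-g(\cdot,z')$. By Lemma 3(b), there is an $i$ such that none of these generators contains both $w_i$ and $w_{i+1}$.

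With the other coordinates fixed, $\partial e$ is therefore a function of $x_i$ plus a function of $x_{i+1}$, with indices modulo $\ell$. Exactly one term in the definition of $\partial e$ involves both coordinates. It follows that $e(a,b)=\alpha(a)+\alpha'(b)$ for some functions $\alpha,\alpha'$. The zero diagonal forces $\alpha'=-\alpha$, and then $\partial e$ telescopes to zero.

Hence $f=f_d$ for a single $d$. The conditions on $\partial d$ follow from $f\in K(S(R))$. ∎

## 7 Exact simulation of monotone circuits

By (7) and Lemma 8, observing $\langle a,b,c\rangle$ forces $b$ to lie between $a$ and $c$. We arrange such conditions so that making a few points coincide collapses the whole space exactly when those points satisfy a given circuit.

Let $\Phi$ be a monotone circuit. Replace each of its inputs by the conjunction of a *group* of $\ell-1$ new inputs. Call the resulting circuit $\Psi$, its input set $X$, and its output node $\mathrm{out}$. Put $m=|X|$. Then

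$$\mu(\Psi)=(\ell-1)\mu(\Phi)\le m.\tag{9}$$

We may assume that every gate has exactly two distinct predecessors.

**Points.** The *owners* are the indices $j\in\{1,\dots,m\}$ and the inputs $\xi\in X$. The set $\Omega$ consists of the following distinct points.

- There is a base point $o$, which has no owner.
- Each index $j$ owns a copy $g^j$ of every node $g$ of $\Psi$, including the input nodes.
- Each input $\xi$ owns points $h_{\xi,1},\dots,h_{\xi,m}$.

Write $h_{\xi,0}=o$ and $\bar\xi=h_{\xi,m}$.

**Rules.** A rule $a,b\to c$ has two distinct premises and one conclusion, all in $\Omega$. Each index $j$ owns the rules

$$\begin{aligned}
&o,\ \bar\xi\to\xi^j&&(\xi\in X),\\
&g_1^j,\ g_2^j\to g^j&&(g=g_1\wedge g_2),\\
&o,\ g_1^j\to g^j\quad\text{and}\quad o,\ g_2^j\to g^j&&(g=g_1\vee g_2).
\end{aligned}\tag{10}$$

Each input $\xi$ owns the rules

$$h_{\xi,j-1},\ \mathrm{out}^j\to h_{\xi,j}\qquad(1\le j\le m),\tag{11}$$

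$$\bar\xi,\ \bar\eta\to o\qquad(\eta\in X\setminus\{\xi\}).\tag{12}$$

Inspection of (10)–(12) gives the following property.

> (∗) In every rule, the conclusion and at least one premise lie in the set consisting of $o$ and the points of the rule's owner.

**Support.** For each rule $a,b\to c$, introduce two new auxiliary points $p,p'$, which belong to the owner of that rule, and the three tuples

$$\langle a,p,b\rangle,\qquad\langle a,p',b\rangle,\qquad\langle p,c,p'\rangle.\tag{13}$$

Let $P$ consist of $\Omega$ and all auxiliary points. Let $R$ consist of $R_0$ and all tuples (13), and put $S=S(R)$. The table has $|P|^\ell2^{|V|-\ell}$ cells, so the construction is polynomial for fixed $\mathcal C$.

**Lemma 9.** $\tau(S)\le\mu(\Phi)$.

*Proof.* Choose a satisfying set of $\mu(\Phi)$ inputs of $\Phi$. For each chosen input, with group $\xi_1,\dots,\xi_{\ell-1}$, add one cell with

$$x_Y=\mathbf 1,\qquad x_W=(\bar\xi_1,\dots,\bar\xi_{\ell-1},\bar\xi_1).\tag{14}$$

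Let $f_d\in K(S)$ vanish on these cells. By Proposition 2 and Lemma 8, it suffices to prove $\partial d=0$.

Put $D(a,b)=d(a,b)+d(b,a)$. The triangle inequalities for $d$ show that $D$ is a pseudometric. In particular, $D(a,b)\ge d(a,a)=0$. The relation $a\sim b$ defined by $D(a,b)=0$ is thus an equivalence relation.

If $\partial d\langle a,p,b\rangle=0$ and $a\sim b$, then

$$D(a,p)\le d(a,p)+d(p,b)+d(b,a)=D(a,b)=0.$$

Applying this to the three tuples (13), we obtain for every rule $a,b\to c$:

$$a\sim b\quad\Longrightarrow\quad a\sim p\sim p'\sim c.\tag{15}$$

Consider a tuple $(x_1,\dots,x_\ell)$ as in (14). Since $x_\ell=x_1$, for each $i$ we have

$$0=\partial d(x_1,\dots,x_\ell)=\sum_{s=1}^{\ell-1}d(x_s,x_{s+1})\ge D(x_1,x_i).$$

So all points $\bar\xi$ of a chosen group are equivalent. A group has at least two members, so (12) and (15) make these points equivalent to $o$.

The chosen groups satisfy $\Psi$. The rules (10) therefore give $\mathrm{out}^j\sim o$ for every $j$. The rules (11) then give $h_{\xi,j}\sim o$ for all $\xi$ and $j$. In particular, every $\bar\xi$ is equivalent to $o$.

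All nodes of $\Psi$ are true on the all-ones input, so a second use of (10) gives $g^j\sim o$ for all $g$ and $j$. By (15), all auxiliary points are equivalent to $o$ as well.

Thus $D=0$, which means that $d$ is antisymmetric. The values of $\partial d$ on a tuple and on its reversal then sum to zero. Both are nonnegative, so $\partial d=0$. ∎

**Lemma 10.** $\tau(S)\ge\mu(\Phi)$.

*Proof.* Let $T$ be any set of fewer than $\mu(\Phi)$ cells. We construct a nonzero member of $K(S\cup T)$.

For every $x\in T$, *mark* the owners of those points among $x_{w_1},\dots,x_{w_{\ell-1}}$ that differ from $o$. By (9), fewer than $\mu(\Psi)\le m$ owners are marked. Hence the set $U$ of marked inputs does not satisfy $\Psi$, and some index is unmarked. Let $j_0$ be the least unmarked index.

Let $Z\subseteq\Omega$ consist of

- $o$ and all points of $\Omega$ with a marked owner;
- the points $g^j$ such that $j$ is unmarked and $g$ is true when exactly the inputs in $U$ are true;
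- the points $h_{\xi,j}$ such that $\xi$ is unmarked and $j<j_0$.

Then $\bar\xi\in Z$ if and only if $\xi\in U$. Also $\mathrm{out}^{j_0}\notin Z$.

We claim that a rule with both premises in $Z$ has its conclusion in $Z$. This is clear for (12) and for all rules with a marked owner. For (10) with $j$ unmarked, it follows from the evaluation of $\Psi$ on $U$. For (11) with $\xi$ unmarked, there are three cases. If $j<j_0$, the conclusion lies in $Z$. If $j=j_0$, the premise $\mathrm{out}^j$ lies outside $Z$. If $j>j_0$, the premise $h_{\xi,j-1}$ lies outside $Z$. This proves the claim.

Call a rule *settled* if its conclusion and at least one of its premises lie in $Z$. By (∗), every rule with a marked owner is settled. By the claim, every unsettled rule has a premise outside $Z$.

Let $H$ be the complete bipartite graph with sides $(\Omega\setminus Z)\cup\{o\}$ and $\{+,-\}$. Define a map $\varphi$ from $P$ to the vertices of $H$ as follows.

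- It sends $Z$ to $o$ and fixes $\Omega\setminus Z$.
- It sends both auxiliary points of a settled rule to $o$.
- It sends the auxiliary points $p,p'$ of an unsettled rule to $+$ and $-$, respectively.

Put $d(a,b)=\operatorname{dist}_H(\varphi(a),\varphi(b))$. This is a pseudometric, so $\partial d\ge0$.

We check that $\partial d$ vanishes on the tuples (13). For a settled rule, the middle point of each triple maps to $o$, as does at least one of its ends. Hence (7) is zero. For an unsettled rule, the premises are distinct and are not both in $Z$. Their images are therefore distinct vertices of the first side, and $\varphi(c)$ also lies on that side. Each of the three triples then has value $1+1-2=0$. By Lemma 8, $f_d\in K(S)$.

Every point of $P$ with a marked owner maps to $o$. For $x\in T$, the first $\ell-1$ entries of $x_W$ therefore map to $o$, and

$$\partial d(x_W)=d(o,x_{w_\ell})-d(o,x_{w_\ell})=0.$$

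So $f_d\in K(S\cup T)$. Finally, $\partial d\langle o,\mathrm{out}^{j_0},o\rangle=4$, and hence $f_d\ne0$. By Proposition 2, $T$ is not a repair. ∎

*Proof of Theorem 1(3).* Lemmas 8, 9 and 10 give (4). We use three known facts about monotone circuits.

- For every $\varepsilon\in(0,1)$, estimating $\mu(\Phi)$ within a factor $2^{(\log|\Phi|)^{1-\varepsilon}}$ is NP-hard [14]; see also [15].
- Deciding $\mu(\Phi)\le k$ is NP-hard, as it includes hitting set, and is W[P]-complete with parameter $k$ [16].
- For computable $\rho(k)\ge k$, a fixed-parameter algorithm distinguishing $\mu(\Phi)\le k$ from $\mu(\Phi)>\rho(k)$ would imply FPT = W[P] [17, Theorem 4 and its proof].

Our reduction preserves the optimum, so the last two facts transfer unchanged. It also has $\sigma\le|\Phi|^{O(1)}$. Hence $(\log\sigma)^{1-\varepsilon}\le(\log|\Phi|)^{1-\varepsilon/2}$ for large circuits, and the first fact transfers as well. Membership in NP and W[P] was shown in Section 2. ∎

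## 8 Scope and remaining questions

Case 3 concerns existence of the MLE. One could instead ask only that the added cells leave no configuration missing. Sections 4 and 5 use decomposability solely to identify these two requirements. The weaker problem therefore satisfies all conclusions of case 2 on every fixed generating class with a β-cycle. By (4), its optimum gives no upper bound on $\tau$ in any nondecomposable model.

The hardness statements need growing alphabets, since a fixed model with fixed alphabets has finitely many instances. We have not classified the problems in which specified variables have bounded alphabets while the others grow. The best approximation constant in case 2 is also undetermined. Weighted cells and structural zeros, both raised in [1], are not treated here.
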